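# Exact Utility Bounds and Minimax Rates for Synthetic Data Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Sun and Cheng (2023) bounded the loss in real accuracy caused by training a classifier on a synthetic distribution. We replace their bound by an identity. For any real and synthetic distributions, it gives the exact largest loss over all model classes with approximation error at most $a$. We then study how small this loss can be made from $n$ real samples, under the same Sobolev and low-noise conditions. With feature smoothness $\alpha$, label smoothness $\beta>p/2$ and noise exponent $\gamma$ in dimension $p$, a single generator achieves
$$
\Big(\frac an\Big)^{\frac{\alpha}{2\alpha+p}}+a^{\frac{\gamma(\beta+p)}{(1+\gamma)(2\beta+p)}}\,n^{-\frac{\beta}{2\beta+p}}+n^{-\frac{\alpha}{\alpha+p}}+n^{-\frac{(1+\gamma)\beta}{(2+\gamma)\beta+p}}
$$
for all classes at once, without knowing $a,\alpha,\beta$ or $\gamma$. This rate is minimax optimal whenever $a$ is at least the last term, and for every $a$ if $\gamma\le1$ or $\alpha\le\gamma\beta$. We also treat $\beta\le p/2$, determine the minimax worst-case utility for all smoothness levels, and give a necessary and sufficient condition for consistent model comparison.

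## 1 Introduction

A data holder who releases synthetic data seldom knows which models will be fitted to it. One release may be used both for a linear classifier that is far from the Bayes rule and for a network that nearly reproduces it. A useful guarantee should cover both, and should become stronger as the model class becomes more accurate.

Xu, Sun and Cheng (2023), abbreviated XSC, measure utility by the real excess risk of the synthetic risk minimizer within a class. Their main result (their Theorem 2) bounds this quantity through feature fidelity, label quality and model specification. They deduce a worst-case rate $n^{-\alpha/(2\alpha+p)}\vee n^{-\beta/(2\beta+p)}$, up to logarithms, and separately give a sufficient condition for preserving model rankings. All of these results are one-sided, which leaves two questions.

- **Question 1:** Exactly how much can a class with a given approximation error lose on a given synthetic distribution?
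- **Question 2:** How small can a generator make this loss from $n$ real samples?

For **Question 1**, Theorem 1 expresses the largest loss as a two-parameter convex minimization. The loss depends on each distribution only through its signed density, the feature density multiplied by the conditional mean label. The same quantity is the exact generalization gap needed for consistent model comparison (Theorem 4).

For **Question 2**, Theorem 2 constructs a generator with the rate in the abstract. This is polynomially faster than the rate of XSC whenever the approximation error is polynomially small. Theorem 3 gives a lower bound that applies even to a learner who holds the real data and knows the class.

Our answer to Question 2 has three limits. The last term of the rate is not shown to be necessary in one range with $\gamma>1$ and very small $a$. For $\beta\le p/2$ and $a\to0$, the bounds match only up to an arbitrarily small power of $n$. Finally, the generator is not computationally efficient.

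### 1.1 Related Works

Bounds based on a discrepancy between two distributions are standard in domain adaptation (Ben-David et al., 2010). For a fixed class, the utility metric below is the weak modulus of transfer of Hanneke and Kpotufe (2024); we compute its supremum over classes. Odunlami, Riedlinger and Gottschalk (2026) prove transfer bounds and impossibility results for a given synthetic distribution with correct conditional labels. To our knowledge, neither an exact formula nor a minimax rate in terms of the approximation error was known.

Several ingredients come from earlier work. The duality argument follows the generalized Neyman–Pearson lemma (Dantzig and Wald, 1951). Our feature tests are multiplicative versions of those of Yatracos (1985). They control a hockey-stick type divergence, whose minimax theory for discrete distributions is studied by Ueno and Wolfer (2026). Our label tests use the disagreement regions of Amortila, Cao and Krishnamurthy (2024), and smoothness is selected in the manner of Lepski (1991). The two feature exponents appear in pointwise estimation of small densities (Patschkowski and Rohde, 2016). The last term in the abstract is the classification rate of Audibert and Tsybakov (2007), whose lower-bound construction we adapt.

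### 1.2 Paper Organization

Section 2 fixes notation, and Section 3 defines the utility profile. Section 4 gives the exact formula, the minimax rates and the generator. Section 5 treats model comparison. Proofs of the lemmas, theorems and corollaries are in Appendices A, B and C.

## 2 Preliminaries

Let $\mathcal X=[0,1]^p$ and $Y\in\{-1,1\}$. The real distribution $\mathbb P$ has feature density $q$ and regression function $\eta(x)=\mathbb P(Y=1\mid X=x)$. Put
$$u=2\eta-1,\qquad g=uq .$$
A classifier $f:\mathcal X\to\{-1,1\}$ has risk $R(f)=\frac12-\frac12\int fg$. The Bayes rule is $f^\star=\operatorname{sign}(u)$, with $\operatorname{sign}(0)=1$, and the excess risk is $\Phi(f)=\int_{\{f\ne f^\star\}}|g|$. For a measurable set $A$, let $f_A$ be the classifier that differs from $f^\star$ exactly on $A$. A tilde marks the corresponding synthetic objects.

We write $x_+=\max\{x,0\}$, and $[x,y]$ for the segment between $x$ and $y$ in either order. The Sobolev norm is given by $\|v\|_{H^k}^2=\sum_{|\mathbf j|\le k}\|D^{\mathbf j}v\|_{L^2}^2$. The real dataset consists of $n$ independent draws from $\mathbb P$, and $\mathbb P_nZ$ and $\mathbb PZ$ denote empirical and true means. Constants in $\lesssim$ and $\asymp$, and the meaning of "large $n$", depend only on the fixed model parameters, never on $a$.

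## 3 Utility Profile in Supervised Learning

A class $\mathcal F$ has approximation error $a(\mathcal F)=\inf_{\mathcal F}\Phi$. For $\varepsilon\ge0$, define
$$
U_\varepsilon(\mathcal F)=\sup\Big\{R(f)-\inf_{\mathcal F}R:\ f\in\mathcal F,\ \widetilde R(f)\le\inf_{\mathcal F}\widetilde R+\varepsilon\Big\},
$$
with $\sup\emptyset=0$. When the real and synthetic minimizers $f^\star_{\mathcal F}$ and $\widetilde f^\star_{\mathcal F}$ exist, $U_0(\mathcal F)=R(\widetilde f^\star_{\mathcal F})-R(f^\star_{\mathcal F})$ is the utility metric of XSC, with ties broken unfavorably. A positive $\varepsilon$ accounts for a finite synthetic sample or inexact optimization.

**Definition 1.** The *utility profile* is $\overline U(a,\varepsilon)=\sup\{U_\varepsilon(\mathcal F):a(\mathcal F)\le a\}$ for $a\in[0,1]$. We write $\overline U(a)=\overline U(a,0)$.

Thus $\overline U(1)$ is the worst-case utility of XSC. Their main bound reads
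$$
U_0(\mathcal F)\le 2D_{\mathcal K}+4\Lambda\|\widetilde\eta-\eta\|_{L^2(\mathbb P_X)}+4\Upsilon. \tag{1}
$$
Here $D_{\mathcal K}$ is an integral probability metric between the feature distributions,
$$\Lambda=\max\{\mathbb P(f^\star_{\mathcal F}\ne f^\star),\,\mathbb P(\widetilde f^\star_{\mathcal F}\ne\widetilde f^\star)\},\qquad \Upsilon=\mathbb P\big[I(f^\star\ne\widetilde f^\star)|\widetilde\eta-\eta|\big].$$

**Example 1.** The factor $\Lambda$ in (1) should be read as $\sqrt\Lambda$, the quantity that appears in their proof. Take $q=\widetilde q=1$, disjoint sets $A,B$ of measure $m$, $u=1-\frac12I_A$, $\widetilde u=1-\frac12I_B$ and $\mathcal F=\{f_A,f_B\}$. The left side of (1) is $m/2$. The right side is $m\sqrt{2m}$, which is smaller if $m<1/8$.

**Example 2.** If $\widetilde q=q$ and $\widetilde u=u/2$, then $\widetilde R$ is an increasing affine function of $R$, so $\overline U(a)=0$ for all $a$. With either $\Lambda$ or $\sqrt\Lambda$, the bound (1) is positive for every misspecified class.

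## 4 Analysis of Utility Profile

### 4.1 An Exact Utility Bound

**Theorem 1.** *For all real and synthetic distributions with feature densities, all $a\in[0,1]$ and all $\varepsilon\ge0$,*
$$
\overline U(a,\varepsilon)=\inf_{\lambda,\theta\ge0}\Big\{\theta a+\lambda\varepsilon+\int\operatorname{dist}\big(\lambda\widetilde g(x),\,[g(x),(1+\theta)g(x)]\big)\,dx\Big\}. \tag{2}
$$
*The supremum over classes is attained by a class of at most two classifiers. Moreover,*
$$\overline U(1)=\inf_{\lambda\ge0}\|g-\lambda\widetilde g\|_{L^1}.\tag{3}$$

Formula (2) says that rescaling $\widetilde g$ is free, that a relative error $\theta$ costs only $\theta a$, and that the remaining error is paid in full.

A bound such as (1) uses the two minimizers themselves, so it may be smaller for a particular class. No valid bound has a smaller supremum than (2) over $\{a(\mathcal F)\le a\}$, for any pair of distributions. Setting $\lambda=1$ in (3) gives
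$$\overline U(1)\le2\,\mathrm{TV}(\mathbb P_X,\mathbb P_{\widetilde X})+2\|\widetilde\eta-\eta\|_{L^1(\mathbb P_X)},$$
which implies Theorem 3 of XSC without any noise condition.

To separate features from labels, define the errors that remain after a relative tolerance $\theta$:
$$
D_\theta=\int(|\widetilde q-q|-\theta q)_+,\qquad L_\theta=\mathbb P(|\widetilde u-u|-\theta|u|)_+ .
$$

**Corollary 1.** *For every $\theta\in[0,1/4]$,* $\ \overline U(a,\varepsilon)\le11\,\theta a+3(D_\theta+L_\theta+\varepsilon)$.

### 4.2 Minimax Utility under Low-Noise Condition

We use the conditions that XSC place on the real distribution. In particular, $q$ need not be bounded above or away from zero.

**Assumption 1 (Low noise).** For some $\gamma,C_0>0$, we have $\mathbb P(|\eta(X)-1/2|\le t)\le C_0t^\gamma$ for all $t>0$.

**Assumption 2 (Smoothness).** For positive integers $\alpha,\beta$, we have $\|q\|_{H^\alpha}\le r$ and $\|\eta\|_{H^\beta}\le r$.

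Let $\mathcal P$ be the set of distributions satisfying both. Put
$$
\kappa=\frac{\gamma}{1+\gamma},\qquad k_0=\max\Big\{1,\frac{2p}{p+2\alpha}\Big\},\qquad\sigma_0=\frac{k_0(p-2\beta)_+}{2p}\in[0,1).
$$
For $\sigma\in[0,1]$, put
$$
\zeta=\kappa\,\frac{\beta+p-\sigma p}{2\beta+p},\qquad a_n=n^{-\frac{\alpha}{\alpha+p}},\qquad b_n=n^{-\frac{\beta}{(2\beta+p)(1-\zeta)}},
$$
$$
\rho_n(a;\sigma)=(a/n)^{\frac{\alpha}{2\alpha+p}}+a^\zeta n^{-\frac{\beta}{2\beta+p}}+a_n+b_n. \tag{4}
$$
The numbers $a_n$ and $b_n$ are the positive fixed points of the first and second terms of (4), viewed as functions of $a$.

**Theorem 2 (Upper bound).** *Let $\sigma=0$ if $\beta>p/2$, and otherwise fix any $\sigma\in(\sigma_0,1]$. There are a generator and a constant $C$ such that, for large $n$ and every $\mathbb P\in\mathcal P$, with probability at least $1-1/n$,*
$$
\overline U(a,\varepsilon)\le C\rho_n(a;\sigma)+3\varepsilon\qquad\text{for all }a\in[0,1],\ \varepsilon\ge0 .
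$$
*The generator does not use $\gamma$ or $C_0$. One generator, depending only on $p$ and $r$, has this property for all $\alpha$ and all $\beta>p/2$.*

**Theorem 3 (Lower bound).** *Take $\sigma=\sigma_0$. Let $r$ and $C_0$ exceed constants depending on $(\alpha,\beta,\gamma,p)$, let $n$ be large, and let $a\in[0,1]$. Suppose one of the following holds:*

*(i) $\max\{a,a_n\}\ge b_n$;  (ii) $\gamma\le1$;  (iii) $\beta>p/2$ and $\alpha\le\gamma\beta$.*

*Then there is a finite nonrandom class $\mathcal F$ such that every $\mathcal F$-valued estimator $\widehat f$ based on the real data satisfies*
$$
\sup_{\mathbb P\in\mathcal P:\ a(\mathcal F)\le a}\Pr\Big(R(\widehat f)-\min_{\mathcal F}R\ge c\,\rho_n(a;\sigma_0)\Big)\ge c,
$$
*where $c>0$ does not depend on $n$ or $a$.*

Let $M_n(a)=\inf\sup_{\mathbb P\in\mathcal P}\mathbb E\,\overline U(a)$, where the infimum is over all generators.

**Corollary 2.** *Let $r,C_0$ and $n$ be as in Theorem 3.*

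1. *For all $\alpha,\beta,\gamma$, we have $M_n(1)\asymp n^{-\alpha/(2\alpha+p)}\vee n^{-\beta/(2\beta+p)}$.*
2. *If $\beta>p/2$ and one of (i)–(iii) holds, then $M_n(a)\asymp\rho_n(a;0)$, the rate in the abstract.*
3. *If $\beta\le p/2$ and (i) or (ii) holds, then $\rho_n(a;\sigma_0)\lesssim M_n(a)\lesssim n^\tau\rho_n(a;\sigma_0)$ for every fixed $\tau>0$.*

Part 1 shows that the exponent in Theorem 4 of XSC is optimal, and that it can be reached with no logarithm and no noise assumption on $\widetilde\eta$. Parts 2 and 3 show that accurate classes do much better. For example, if $\alpha=\beta=p$ and $\gamma=1$, then
$$M_n(a)\asymp(a/n)^{1/3}+n^{-1/2}\qquad\text{for all }a\in[0,1],$$
whereas the earlier rate is $n^{-1/3}$.

A total variation guarantee cannot give this improvement. If $q=\eta=\widetilde\eta=1$ and $\widetilde q$ is uniform outside a set of measure $t$ on which it vanishes, then the total variation distance is $t$ and $\overline U(a)\ge t$ for every $a$.

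The lower bound $a_n$ is proved with known, deterministic labels. Feature fidelity therefore has a cost for every $a>0$, however small.

### 4.3 A Two-Stage Generator

Let $\mathcal Q$ and $\mathcal U$ be the sets of functions $q$ and $u$ allowed by Assumption 2. Let $\sigma$ be as in Theorem 2 and put $s=1/\sigma\in[1,\infty]$.

**Lemma 1.** *There are constants $c_1,c_2$ such that for every $\xi\in(0,1]$:*

1. *Some set $Q_\xi$ of nonnegative functions, with $\log|Q_\xi|\le c_1\xi^{-p/\alpha}$, contains for each $q\in\mathcal Q$ an element $[q]$ with $\|q-[q]\|_{L^1}\le\xi$.*
2. *Some set $V_\xi$ of $[-1,1]$-valued functions, with $\log|V_\xi|\le c_2\xi^{-p/\beta}$, contains for each $u\in\mathcal U$ an element $[u]$ with $\sup_{q\in\mathcal Q}\|u-[u]\|_{L^s(q\,dx)}\le\xi$.*

Fix these approximation maps and put $C_i=15c_i+25$. A *level* is a number $m=2^{-j}\in[1/n,1]$. Define
$$
\delta_1(m)=(nm^{1+p/\alpha})^{-\frac{\alpha}{2\alpha+p}},\quad\xi_1=m\delta_1,\qquad
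\delta_2(m)=(nm^{1+\sigma p/\beta})^{-\frac{\beta}{2\beta+p}},\quad\xi_2=m^\sigma\delta_2 .
$$
These choices give
$$\xi_1^{-p/\alpha}=nm\delta_1^2,\qquad\xi_2^{-p/\beta}=nm\delta_2^2. \tag{5}$$
Call a level *$i$-admissible* if $\delta_i\le1/4$ and $nm\delta_i^2\ge\log n$.

**Feature generator.** Choose $\widetilde q\in\mathcal Q$ such that, at every 1-admissible level,
$$
\Big|\mathbb P_n(S)-\int_S\widetilde q\,\Big|\le\delta_1\int_S\widetilde q+C_1m\delta_1 \tag{6}
$$
for all sets $S=\{q'-q''>\delta_1(q'+q'')\}$ with $q',q''\in Q_{\xi_1}$.

**Label generator.** Choose $\widetilde u\in\mathcal U$ such that, at every 2-admissible level,
$$
\big|\mathbb P_n\big((Y-[\widetilde u])\psi\big)\big|\le3\delta_2\,\mathbb P_n|\psi|+3C_2m\delta_2 \tag{7}
$$
for all $\psi=\operatorname{sign}(v-v')I(|v-v'|>6\delta_2)$ with $v,v'\in V_{\xi_2}$. Here $[\widetilde u]$ is taken in $V_{\xi_2}$.

If no candidate passes, output a fixed one. The passing sets are determined by finitely many counts and finitely many test outcomes, so the choices can be made measurably.

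**Lemma 2.** *For $n\ge3$, the following holds with probability at least $1-n^{-2}$. The true $q$ and $u$ pass all tests, and every passing $\widetilde q\in\mathcal Q$ and $\widetilde u\in\mathcal U$ satisfy*
$$
D_{3\delta_1}\le9C_1m\delta_1,\qquad\mathbb P(|\widetilde u-u|-8\delta_2)_+\le9C_2m\delta_2
$$
*at all 1-admissible and 2-admissible levels, respectively.*

## 5 Model Comparison Based on the Utility Profile

In this section we consider classes in which both risks attain their minima.

**Definition 2.** For $\Delta\ge0$, a synthetic distribution is *$(a,\Delta)$-consistent* if
$$
a(\mathcal F_2)\le a\ \text{ and }\ R(f^\star_{\mathcal F_1})-R(f^\star_{\mathcal F_2})>\Delta\quad\Longrightarrow\quad R(\widetilde f^\star_{\mathcal F_1})>R(\widetilde f^\star_{\mathcal F_2})
$$
for all classes $\mathcal F_1,\mathcal F_2$ and all choices of minimizers.

**Theorem 4.** *A synthetic distribution with a feature density is $(a,\Delta)$-consistent if and only if $\Delta\ge\overline U(a)$.*

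Theorem 5 of XSC gives a sufficient condition under tail bounds on the density ratio. Theorem 4 is exact and needs no such bounds. With probability at least $1-1/n$, the generator of Theorem 2 preserves every comparison whose gap exceeds $C\rho_n(a(\mathcal F_2);\sigma)$. This order is optimal in the setting of Corollary 2(2), by Theorem 3.

## Appendix A. Proof of Lemmas

**Proof of Lemma 1.** We use the following theorem of Birman and Solomjak (1967). If $1\le t\le\infty$ and $j/p>1/2-1/t$, then the unit ball of $H^j([0,1]^p)$ has $\xi$-nets in $L^t$ of log-cardinality $\lesssim\xi^{-p/j}$.

Taking $t=1$ gives part 1, and taking $t=\infty$ gives part 2 when $\beta>p/2$. Clipping the net to the required range does not increase any error.

Suppose $\beta\le p/2$. Since $\sigma>\sigma_0$, we can choose $k>k_0$ with $\sigma/k>1/2-\beta/p$. Then $k>1$ and $1-1/k>1/2-\alpha/p$, so the Sobolev embedding bounds $\mathcal Q$ in $L^{k/(k-1)}$. Hölder's inequality gives $\|v\|_{L^s(q\,dx)}\lesssim\|v\|_{L^{sk}}$ uniformly in $q\in\mathcal Q$. Apply the theorem with $t=sk$. ∎

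**Proof of Lemma 2.** *Step 1: Concentration.* Suppose $|Z|\le2I(X\in S)$ and $0<\delta\le1$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$
|(\mathbb P_n-\mathbb P)Z|\le\sqrt{\frac{8t\,\mathbb P(S)}n}+\frac{8t}{3n}\le\delta\,\mathbb P(S)+\frac{5t}{n\delta}. \tag{8}
$$
At each $i$-admissible level take $\delta=\delta_i$ and $t=(3c_i+5)nm\delta_i^2$, so that the last term is $C_im\delta_i$. For $i=1$, apply (8) to the indicators of the sets in (6). For $i=2$, apply it to $|\psi|$ and $(Y-v)\psi$, with $S=\{\psi\ne0\}$, for all $\psi$ in (7) and all $v\in V_{\xi_2}$.

These two families have at most $|Q_{\xi_1}|^2$ and $2|V_{\xi_2}|^3$ members, and there are at most $n$ levels. By (5) and admissibility, the total failure probability is at most $6n^{-4}\le n^{-2}$. We work on the event that all these inequalities hold.

*Step 2: Features.* Write $\delta=\delta_1$ and $\xi=m\delta$. By (8), $q$ passes (6). If $\widetilde q$ also passes, then every test set satisfies
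$$\Big|\int_S(\widetilde q-q)\Big|\le\delta\int_S(\widetilde q+q)+2C_1\xi .$$
Let $e(x,y)=(|x-y|-\delta(x+y))_+$. Apply this inequality to the two test sets defined by $[\widetilde q]$ and $[q]$, and replace each density by its approximation. This gives $\int e([\widetilde q],[q])\le(4C_1+4)\xi$. Since $e$ is $(1+\delta)$-Lipschitz in each argument, $\int e(\widetilde q,q)\le(4C_1+7)\xi$.

Next, $|\widetilde q-q|\le\delta(2q+|\widetilde q-q|)+e(\widetilde q,q)$ and $\delta\le1/4$ imply $|\widetilde q-q|\le3\delta q+2e(\widetilde q,q)$. Hence $D_{3\delta}\le(8C_1+14)\xi\le9C_1\xi$.

*Step 3: Labels.* Write $\delta=\delta_2$. Every $v\in\mathcal U$ satisfies
$$\mathbb P(|v-[v]|-\delta)_+\le m\delta. \tag{9}$$
For finite $s$ this follows from $(x-\delta)_+\le x^s\delta^{1-s}$ and $\xi_2^s=m\delta^s$. For $s=\infty$ the left side is zero. In particular,
$$|\mathbb P((u-[u])\psi)|\le\delta\,\mathbb P|\psi|+m\delta. \tag{10}$$
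Also, (8) gives
$$\mathbb P|\psi|\le\tfrac43(\mathbb P_n|\psi|+C_2m\delta),\qquad \mathbb P_n|\psi|\le\tfrac54\mathbb P|\psi|+C_2m\delta.$$
Since $\mathbb E[Y\mid X]=u(X)$, it follows that
$$
|\mathbb P_n((Y-[u])\psi)|\le2\delta\,\mathbb P|\psi|+(C_2+1)m\delta\le3\delta\,\mathbb P_n|\psi|+3C_2m\delta .
$$
Thus $u$ passes (7).

If $\widetilde u$ passes, the same inequalities give $|\mathbb P((u-[\widetilde u])\psi)|\le5\delta\,\mathbb P|\psi|+5C_2m\delta$. Combine this with (10) for the function $\psi$ defined by $v=[u]$ and $v'=[\widetilde u]$. We obtain
$$\mathbb P(|[u]-[\widetilde u]|-6\delta)_+\le(5C_2+1)m\delta .$$
Applying (9) to $u$ and $\widetilde u$ gives $\mathbb P(|\widetilde u-u|-8\delta)_+\le(5C_2+3)m\delta$. ∎

The next lemma is used for Theorem 3. Write $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$.

**Lemma 3.** *Let $J_j^\pm$, $1\le j\le M$, be disjoint sets. For $\omega\in\{\pm\}^M$, let $f_\omega$ equal $-1$ exactly on $\bigcup_jJ_j^{\omega_j}$, and let $\mathcal F=\{f_\omega\}$. Suppose distributions $\mathbb P_\omega$ satisfy*
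$$\int_{J_j^{-\omega_j}}g_\omega-\int_{J_j^{\omega_j}}g_\omega\ge\Delta>0\quad\text{for all }\omega,j,$$
*and $H^2(\mathbb P_\omega,\mathbb P_{\omega'})\le K/n\le1$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then for every $\mathcal F$-valued estimator there is an $\omega$ under which $R(\widehat f)-\min_{\mathcal F}R\ge cM\Delta$ with probability at least $c=4^{-K}/8$.*

**Proof of Lemma 3.** Under $\mathbb P_\omega$, the risk of $f$ is a constant plus $\int_{\{f=-1\}}g_\omega$. Writing $\widehat f=f_{\widehat\omega}$, we get $R(\widehat f)-R(f_\omega)\ge\Delta\,d(\widehat\omega,\omega)$, where $d$ is the Hamming distance. For neighboring $\omega,\omega'$, Le Cam's inequality gives
$$1-\mathrm{TV}(\mathbb P_\omega^{n},\mathbb P_{\omega'}^{n})\ge\tfrac12(1-K/(2n))^{2n}\ge\tfrac12\,4^{-K}.$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that $\max_\omega\mathbb E_\omega d(\widehat\omega,\omega)$ is at least $M/2$ times this lower bound, that is, at least $2cM$. Since $d\le M$, we have $d\ge cM$ with probability at least $c$. ∎

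## Appendix B. Proof of Theorems

**Proof of Theorem 1.** Put $w=|g|=f^\star g$ and $\widetilde w=f^\star\widetilde g$. Every classifier has the form $f_A$, and
$$R(f_A)-R(f^\star)=\int_Aw,\qquad\widetilde R(f_A)-\widetilde R(f^\star)=\int_A\widetilde w .$$
Consider
$$
\mathcal C=\Big\{\Big(\int_Bw-\int_Aw,\ \int_B\widetilde w-\int_A\widetilde w,\ \int_Aw\Big):A,B\text{ measurable}\Big\}\subset\mathbb R^3 .
$$
By Lyapunov's (1940) theorem, the range of a finite nonatomic $\mathbb R^2$-valued measure is compact and convex. The set $\mathcal C$ is a linear image of the product of two such ranges, so it is compact and convex too.

For $z\in\mathcal C$ and $\lambda,\theta\ge0$, let $\mathcal L(z;\lambda,\theta)=z_1-\lambda(z_2-\varepsilon)-\theta(z_3-a)$. Optimizing over $A$ and $B$ separately gives
$$
\max_{\mathcal C}\mathcal L=\theta a+\lambda\varepsilon+\int(w-\lambda\widetilde w)_++\int(\lambda\widetilde w-(1+\theta)w)_+ .
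$$
The two integrands sum to $\operatorname{dist}(\lambda\widetilde w,[w,(1+\theta)w])$. Multiplication by $f^\star(x)=\pm1$ preserves distances, so this is the integrand of (2).

The function $\mathcal L$ is continuous and affine in each of $z$ and $(\lambda,\theta)$. Both domains are convex and $\mathcal C$ is compact, so the minimax theorem (Sion, 1958) allows us to exchange the infimum and the maximum. Hence the right side of (2) equals
$$\Psi=\max\{z_1:\ z\in\mathcal C,\ z_2\le\varepsilon,\ z_3\le a\}.$$
The feasible set contains $0$, so the maximum exists.

Let $(A,B)$ attain $\Psi$ and take $\mathcal F=\{f_A,f_B\}$. Then $a(\mathcal F)\le a$, the classifier $f_B$ is an $\varepsilon$-minimizer of $\widetilde R$ on $\mathcal F$, and $R(f_B)-R(f_A)=\Psi$. Thus $\overline U(a,\varepsilon)\ge\Psi$.

Conversely, let $a(\mathcal F)\le a$ and let $f_B$ be an $\varepsilon$-minimizer of $\widetilde R$ on $\mathcal F$. For every $f_A\in\mathcal F$, the corresponding point has $z_2\le\varepsilon$, so
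$$R(f_B)-R(f_A)\le\max_{\mathcal C}\mathcal L(\cdot\,;\lambda,\theta)+\theta(\Phi(f_A)-a).$$
Let $\Phi(f_A)\downarrow a(\mathcal F)$ and then minimize over $(\lambda,\theta)$. This proves (2).

When $a=1$, the constraint $z_3\le a$ holds automatically. The same minimax argument with $\theta=0$ then gives (3). ∎

**Proof of Theorem 2.** We work on the event of Lemma 2, which does not depend on $a$ or $\varepsilon$.

*Step 1: Choice of levels.* Let $\bar a=\max\{a,Ka_n,Kb_n\}$ for a constant $K\ge1$ chosen below. For large $n$, $\bar a\le1$. Let $m_1$ and $m_2$ be the smallest levels that are at least $\bar a$ and $\bar a^\kappa$, respectively. Since $\bar a\ge1/n$, we have $m_1\le2\bar a$ and $m_2\le2\bar a^\kappa$. Write $\delta_i=\delta_i(m_i)$ and set
$$\theta=\max\{3\delta_1,\ 8\delta_2m_2^{-1/\gamma}\}.$$
The functions $\delta_i(\cdot)$ are decreasing, so
$$
\delta_1\le\frac{(\bar a/n)^{\frac{\alpha}{2\alpha+p}}}{\bar a}=\Big(\frac{a_n}{\bar a}\Big)^{\frac{\alpha+p}{2\alpha+p}},\qquad
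\delta_2m_2^{-1/\gamma}\le\frac{\bar a^\zeta n^{-\frac{\beta}{2\beta+p}}}{\bar a}=\Big(\frac{b_n}{\bar a}\Big)^{1-\zeta}. \tag{11}
$$
Choose $K$ large enough that (11) forces $\theta\le1/4$. Then also $\delta_1,\delta_2\le1/4$.

Moreover, $\xi_1\le n^{-\alpha/(2\alpha+p)}$ and $\xi_2\le\delta_2(b_n^\kappa)=b_n^{1-\kappa}$. Both bounds are negative powers of $n$. By (5), $m_i$ is therefore $i$-admissible for large $n$, uniformly in $a$.

*Step 2: Bounding the profile.* Lemma 2 gives $D_\theta\le D_{3\delta_1}\le9C_1m_1\delta_1$. Since $8\delta_2/\theta\le m_2^{1/\gamma}$, Lemma 2 and Assumption 1 give
$$
L_\theta\le\mathbb P(|\widetilde u-u|-8\delta_2)_++8\delta_2\,\mathbb P(|u|\le8\delta_2/\theta)\le(9C_2+8C_0)\,m_2\delta_2 .
$$
By (11), each of $\theta a$, $m_1\delta_1$ and $m_2\delta_2$ is at most a constant times
$$G=(\bar a/n)^{\frac{\alpha}{2\alpha+p}}+\bar a^\zeta n^{-\frac{\beta}{2\beta+p}}.$$
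If $\bar a=a$, then $G\le\rho_n(a;\sigma)$. Otherwise, (11) gives $G\le2\bar a\le2K(a_n+b_n)$. Corollary 1 now gives the stated bound.

*Step 3: Unknown smoothness.* For $\beta>p/2$, the feature tests depend only on $(\alpha,p,r,n)$ and the label tests only on $(\beta,p,r,n)$.

Find the largest integer $k\le n$ for which some density with $H^k$ norm at most $r$ passes the feature tests of all smoothness orders $1,\dots,k$, and output such a density. Select $\widetilde u$ in the same way, using the integer orders in $(p/2,k]$.

The Sobolev balls are nested, so Lemma 2 applies at every order up to the true one. All these events hold together with probability at least $1-(\alpha+\beta)n^{-2}\ge1-1/n$. On their intersection, the selected orders are at least $\alpha$ and $\beta$. The outputs therefore lie in $\mathcal Q$ and $\mathcal U$ and pass the tests of the true orders, so Steps 1 and 2 apply. ∎

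**Proof of Theorem 3.** We apply Lemma 3 to three families of distributions built from the following objects.

For $\ell\le1/4$, let $T_\ell$ be the cube of side $\ell$ at the center of $\mathcal X$. Let $\chi_\ell$ be a rescaled copy of a fixed smooth $[0,1]$-valued function, equal to $1$ on $T_\ell$ and supported in $T_{2\ell}$. Then $\|\chi_\ell\|_{H^k}\lesssim\ell^{p/2-k}$. Let $q_0$ be a fixed smooth density that vanishes on $T_{1/2}$.

Split $T_\ell$ into $N^p$ cubes of side $h=\ell/N$, with $N$ even, and group them into $M=N^p/2$ pairs. Any prescribed order $h\lesssim\ell$ can be achieved in this way.

Fix a smooth $[0,1]$-valued bump $\varphi$ supported inside the unit cube, equal to $1$ on a ball, and having $1/2$ as a regular value. Let $\varphi_j^\pm$ be its copies on the two cubes of pair $j$, and put $J_j^\pm=\{\varphi_j^\pm>1/2\}$. These sets have volume of order $h^p$. Any sum of distinct bumps has $H^k$ norm $\lesssim\ell^{p/2}h^{-k}$.

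Below, $c_*\in[0,1]$ denotes a normalizing constant, which never depends on $\omega$.

*Step 1: The feature terms.* Take $\ell=1/4$, $u\equiv1$ and
$$
h\asymp\max\{(a/n)^{\frac1{2\alpha+p}},n^{-\frac1{\alpha+p}}\},\qquad q_\omega=\frac a2+h^\alpha\sum_j\varphi_j^{-\omega_j}+c_*q_0 .
$$
Both assumptions hold. We have $\Phi(f_\omega)\le a/2$ and $\Delta\gtrsim h^{\alpha+p}$. Since $(\sqrt{x+y}-\sqrt x)^2\le y^2/(x+y)$, neighbors satisfy
$$H^2\le\frac{2h^{2\alpha+p}}{a/2+h^\alpha}\lesssim\frac1n .$$
Lemma 3 gives a lower bound of order $h^\alpha\asymp(a/n)^{\alpha/(2\alpha+p)}+a_n$.

*Step 2: A design for the label terms.* Let $m\in[b_n^\kappa,1]$, and choose $\ell$ and $q$ as follows.

| Case | $\ell$ | $q$ |
|---|---|---|
| $\beta\ge p/2$ | $1/4$ | $m+(1-m)q_0$ |
| $\beta<p/2\le\alpha$ | $m^{1/p}/4$ | $1$ |
| $\alpha,\beta<p/2$ | $m^{k_0/p}/4$ | $m^{1-k_0}\chi_\ell+c_*q_0$ |

In each case $\|q\|_{H^\alpha}\lesssim1$. In the last case this is because $m^{1-k_0}\ell^{p/2-\alpha}\asymp1$. Also, $\mathbb P_X(T_{2\ell})\le m$, the density is a constant of order $m\ell^{-p}$ on $T_\ell$, and $\|\chi_\ell\|_{H^\beta}\lesssim1$.

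Let $\delta=\delta_2(m)$, computed with $\sigma=\sigma_0$. For large $n$, $\delta\le b_n^{1-\kappa}\le1/4$. Choose $h\asymp(\delta\ell^{p/2})^{1/\beta}$, which is $\lesssim\ell$. In every case $\ell^{p(p-2\beta)/(2\beta)}\asymp m^{\sigma_0p/\beta}$, so
$$\delta\ell^{p/2}h^{-\beta}\asymp1,\qquad m\ell^{-p}h^p\delta^2\asymp1/n. \tag{12}$$
Finally, put $t=m^{1/\gamma}/4$ and $u_0=1-(1-t)\chi_\ell$.

*Step 3: The second term, when $a\ge b_n$.* Take $m=a^\kappa$ and
$$u_\omega=u_0+\delta\sum_j\varphi_j^{-\omega_j}.$$
Assumption 2 follows from (12). We have $t\le u_\omega\le1$, with $u_\omega=1$ outside $T_{2\ell}$. Hence $\mathbb P(|u_\omega|\le y)\le mI(y\ge t)\le(4y)^\gamma$ for $y<1$, which gives Assumption 1.

Furthermore, $\Phi(f_\omega)\le mt\le a$ and $\Delta\gtrsim\delta m\ell^{-p}h^p$. Since $|u_\omega|\le1/2$ on $T_\ell$, neighbors satisfy $H^2\lesssim m\ell^{-p}h^p\delta^2\lesssim1/n$. Lemma 3 gives a lower bound of order $m\delta=a^\zeta n^{-\beta/(2\beta+p)}$.

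*Step 4: The term $b_n$, under (ii) or (iii).* Take $m=b_n^\kappa$, so that $\delta=4t$ and $m\delta=b_n$. Set
$$u_\omega=u_0-2t\sum_j\varphi_j^{\omega_j}.$$
Now $f_\omega$ is the Bayes rule, so $a(\mathcal F)=0$. Smoothness and the Hellinger bound follow from (12) as before. Since $u_\omega=t$ on $J_j^{-\omega_j}$ and $u_\omega<0$ on $J_j^{\omega_j}$, we have $\Delta\gtrsim tm\ell^{-p}h^p$.

The bound $\mathbb P(|u_\omega|\le y)\le(4y)^\gamma$ still holds for $y\ge t$. It remains to treat $y<t$.

Under (ii), the regular value property of $\varphi$ gives
$$\mathbb P(|u_\omega|\le y)\lesssim my/t\le m(y/t)^\gamma=(4y)^\gamma .$$

Under (iii), we have $\ell=1/4$ and we change the density. Let $\bar\varphi$ be a nonzero smooth $[0,1]$-valued bump supported in $\{\varphi=1\}$, and take $q=m\sum_{j,\pm}\bar\varphi_j^\pm+c_*q_0$. Then
$$\|q\|_{H^\alpha}\lesssim1+mh^{-\alpha}\asymp1+\delta^{\gamma-\alpha/\beta}\lesssim1 .$$
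Now $|u_\omega|\ge t$ almost surely. The bounds on $\mathbb P_X(T_{2\ell})$, $\Delta$ and $H^2$ are unchanged.

In both cases, Lemma 3 gives a lower bound of order $b_n$.

*Step 5: Conclusion.* It suffices to match the largest term of (4). If $a\ge b_n$, the second term is at least $b_n$, and Steps 1 and 3 suffice. If $a<b_n$, the second term is at most $b_n$. Step 1 then suffices when $a_n\ge b_n$, and Steps 1 and 4 suffice under (ii) or (iii). ∎

**Proof of Theorem 4.** If $\Delta\ge\overline U(a)$, then every pair in Definition 2 satisfies
$$R(\widetilde f^\star_{\mathcal F_2})\le R(f^\star_{\mathcal F_2})+\overline U(a)<R(f^\star_{\mathcal F_1})\le R(\widetilde f^\star_{\mathcal F_1}).$$

If $\Delta<\overline U(a)$, let $\mathcal F_2=\{f_A,f_B\}$ be the extremal class in the proof of Theorem 1, with $\varepsilon=0$. The values $\Phi(f_E)=\int_E|g|$ fill an interval as $E$ varies. Hence some classifier $f$ satisfies $R(f_A)+\Delta<R(f)<R(f_B)$. For $\mathcal F_1=\{f\}$, the real gap exceeds $\Delta$, while the synthetic minimizer $f_B$ reverses the ranking. ∎

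## Appendix C. Proof of Corollaries

**Proof of Corollary 1.** Put $e_1=(|\widetilde q-q|-\theta q)_+$, $e_2=q(|\widetilde u-u|-\theta|u|)_+$ and $\tau=2\theta+\theta^2\le9/16$. Since $|\widetilde u|\le1$,
$$
\begin{aligned}
|\widetilde g-g|&\le|\widetilde u||\widetilde q-q|+q|\widetilde u-u|\\
&\le\theta q|u|+(1+\theta)q|\widetilde u-u|+e_1\le\tau|g|+e_1+(1+\theta)e_2 .
\end{aligned}
$$
In (2), take $\lambda=1/(1-\tau)\le16/7$ and use $2\tau\lambda$ in place of $\theta$. The segment becomes $\lambda[(1-\tau)g,(1+\tau)g]$, so the integrand equals $\lambda(|\widetilde g-g|-\tau|g|)_+$. Therefore
$$\overline U(a,\varepsilon)\le\tfrac{16}7\big(\tfrac92\theta a+\varepsilon+D_\theta+\tfrac54L_\theta\big),$$
which implies the claim. ∎

**Proof of Corollary 2.** Since $\overline U\le1$ and $a_n\ge1/n$, Theorem 2 gives $M_n(a)\lesssim\rho_n(a;\sigma)$. For any generator, a minimizer of $\widetilde R$ over the class in Theorem 3 is an $\mathcal F$-valued estimator. Hence $M_n(a)\gtrsim\rho_n(a;\sigma_0)$ under any of (i)–(iii). This proves part 2.

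At $a=1$, condition (i) holds and the first two terms of (4) dominate for every $\sigma$. This proves part 1.

For part 3, note that $\zeta$ and the exponent of $b_n$ are continuous in $\sigma$. If $a\ge1/n$, replacing $\sigma_0$ by $\sigma$ multiplies $a^\zeta$ by at most $n^{\zeta(\sigma_0)-\zeta(\sigma)}$. If $a<1/n$, then $a<b_n$ and the second term of (4) is at most $b_n$. Taking $\sigma$ close enough to $\sigma_0$ gives $\rho_n(a;\sigma)\lesssim n^\tau\rho_n(a;\sigma_0)$. ∎
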